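# A short proof of exact recovery for robust quaternion matrix completion

Claude

*Autonomous unpublished manuscript*

**Summary**

In this paper, we give an elementary proof of the theorem of Jia, Ng, and Song that an incoherent low-rank quaternion matrix is recovered exactly, by convex optimization, from a random set of entries of which a constant fraction is corrupted. We split the entries at random into classes and show that all classes carry nearly the same share of the $\ell_1$-norm of every perturbation, up to an error that the nuclear norm absorbs. The corrupted entries lie in one class and the clean entries contain four, so every perturbation increases the objective. No dual certificate is constructed, and the only random matrix to be estimated is a real one with independent entries. The proof keeps the original regularization parameter and probability of success. It also saves a logarithmic factor and allows the corrupted values to be chosen after their locations are known.

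**KEYWORDS**

contraction principle, convex optimization, exact recovery, low rank, quaternion

## 1 | INTRODUCTION

A low-rank matrix with well-spread singular vectors can be recovered from a few random entries by nuclear norm minimization [1]. When an $\ell_1$ penalty with weight $\lambda$ is added, recovery survives gross errors in a constant fraction of these entries [2]. Motivated by color images, whose three channels can be stored in the imaginary parts of a quaternion matrix, Jia, Ng, and Song [3, Theorem 2] extended this guarantee to quaternions. Their weight is $\lambda=1/\sqrt{\rho n}$, where $\rho$ is the sampling ratio and $n$ is the larger dimension.

The earlier proofs known to us all construct a dual certificate. In the works of Candès et al. [2] and Jia et al. [3], one part of the certificate comes from the golfing scheme of Gross [4] (see also Recht [5]), and the other from a Neumann series. The simplest treatment of the real case that we know is in the work of Li [6]. It needs $\rho\ge C\mu r\log^2 n/n$ for rank $r$ and coherence $\mu$, and uses the smaller weight $1/\sqrt{\rho n\log n}$. It still relies on golfing, concentration of the sampling operator, and a reduction from fixed error signs to random ones. In the work of Chen et al. [7], golfing handles a weight of order $1/\sqrt{\rho n}$, with $\log^6 n$ in place of $\log^2 n$. For real matrices without corruptions, Hariri [8] and Yan et al. [9] have recently reached a single logarithm by moment estimates for polynomial certificates, under a weaker incoherence assumption than the one used here.

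On the other hand, random sampling of the $\ell_1$-norm on a fixed subspace is well understood. In the works of Talagrand [10] and Cohen and Peng [11, Section 8], the contraction principle [12, Theorem 4.12] removes the absolute values, and it remains to bound the coordinates of a projected random vector. We borrow this idea. Contraction has also been combined with spectral norm estimates to obtain error bounds for noisy completion [13]. In robust principal component analysis, the closest work is that of Gong et al. [14]. They bound the sampled $\ell_1$-norm on the tangent space by chaining, and deduce local optimality for a nonconvex model when the rank is below about $\sqrt n$ and the corruption rate is $O(1/\log n)$.

The main contribution of this paper is to prove the recovery theorem from one sampling inequality for the $\ell_1$-norm, namely (13) below, which holds on the whole matrix space. Compared with the works [2, 3, 6, 7], (i) we need no certificate, golfing scheme, Neumann series, or concentration of the sampling operator; (ii) the errors are removed by the triangle inequality, so their signs play no role; and (iii) the condition on the rank has one logarithm, which cannot be improved. All lemmas are proved here from the quaternion singular value decomposition (SVD) and elementary probability.

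Section 2 fixes the notation. Section 3 states the theorem and derives it from four lemmas, whose proofs are in the Appendix. Section 4 gives an example showing that the sampling condition is needed, and Section 5 concludes.

## 2 | PRELIMINARIES ON QUATERNIONS

Let $\mathbb Q$ denote the quaternions, and let $\vartheta$ range over $\{1,\mathbf i,\mathbf j,\mathbf k\}$. We write $\mathbf q=\sum_\vartheta q^\vartheta\vartheta$ with real components $q^\vartheta$, and likewise $\mathbf A=\sum_\vartheta A^\vartheta\vartheta$ for matrices. The modulus satisfies

$$|\mathbf q|\le\sum_\vartheta|q^\vartheta|\le 2|\mathbf q|.\tag{1}$$

**Theorem 1** (See Zhang [15])**.** *Every $\mathbf A\in\mathbb Q^{n_1\times n_2}$ of rank $r$ can be written as $\mathbf A=\mathbf U\Sigma\mathbf V^*$, where $\mathbf U^*\mathbf U=\mathbf V^*\mathbf V=\mathbf I_r$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ with real $\sigma_l>0$.*

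**Definition 1.** We set $\|\mathbf A\|_1=\sum_{i,j}|\mathbf A_{ij}|$, $\|\mathbf A\|_\infty=\max_{i,j}|\mathbf A_{ij}|$, $\|\mathbf A\|_*=\sum_l\sigma_l$, and $\|\mathbf A\|=\max_l\sigma_l=\max_{\|\mathbf x\|_2=1}\|\mathbf A\mathbf x\|_2$. Our inner product is the *real* one,

$$\langle\mathbf A,\mathbf B\rangle=\operatorname{Re}\operatorname{Tr}(\mathbf A^*\mathbf B)=\sum_{i,j,\vartheta}A^\vartheta_{ij}B^\vartheta_{ij},$$

and $\|\cdot\|_F$ is its norm.

Thus $\mathbb Q^{n_1\times n_2}$ is a Euclidean space with orthonormal basis $\{e_ie_j^*\vartheta\}$. Since $\operatorname{Re}(\mathbf{pq})=\operatorname{Re}(\mathbf{qp})$, we have $\langle\mathbf A,\mathbf{PBQ}\rangle=\langle\mathbf P^*\mathbf A\mathbf Q^*,\mathbf B\rangle$. Moreover,

$$|\langle\mathbf A,\mathbf B\rangle|\le\|\mathbf A\|_\infty\|\mathbf B\|_1,\qquad|\langle\mathbf A,\mathbf B\rangle|\le\|\mathbf A\|\,\|\mathbf B\|_*.\tag{2}$$

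The first bound holds entry by entry. For the second, the SVD $\mathbf B=\sum_l\sigma_l\mathbf u_l\mathbf v_l^*$ gives $\langle\mathbf A,\mathbf B\rangle=\sum_l\sigma_l\langle\mathbf A\mathbf v_l,\mathbf u_l\rangle$. Finally, a real matrix $R$ has $\|R\vartheta\|=\|R\|$, because $(R\vartheta)^*(R\vartheta)=R^TR$.

## 3 | ROBUST QUATERNION MATRIX COMPLETION

Let $\mathbf L_0=\mathbf U\Sigma\mathbf V^*\in\mathbb Q^{n_1\times n_2}$ be a fixed matrix of rank $r\ge1$ that satisfies the incoherence conditions of [3]:

$$\max_i\|\mathbf U^*e_i\|_2^2\le\frac{\mu r}{n_1},\qquad\max_j\|\mathbf V^*e_j\|_2^2\le\frac{\mu r}{n_2},\qquad\|\mathbf U\mathbf V^*\|_\infty\le\sqrt{\frac{\mu r}{n_1n_2}}.\tag{3}$$

For a set $A$ of positions, $\mathcal P_A$ sets the entries outside $A$ to zero. The observed set $\Omega$ consists of a corrupted part $\Omega'$ and a clean part $\Gamma=\Omega\setminus\Omega'$. The data are $\mathbf X=\mathcal P_\Omega\mathbf L_0+\mathbf S_0$, where $\mathbf S_0$ is supported in $\Omega'$, and we solve

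$$\min_{\mathbf L,\mathbf S}\ f(\mathbf L,\mathbf S):=\|\mathbf L\|_*+\lambda\|\mathbf S\|_1\quad\text{subject to}\quad\mathcal P_\Omega(\mathbf L+\mathbf S)=\mathbf X.\tag{4}$$

Write $n_{(1)}=\max\{n_1,n_2\}\ge2$ and $n_{(2)}=\min\{n_1,n_2\}$. Logarithms are natural, and the constants have not been optimized.

**Theorem 2.** *Let $\mathbf L_0$ satisfy (3). Choose $\Omega$ uniformly among the sets of $m=\rho n_1n_2$ positions, and place each element of $\Omega$ in $\Omega'$ independently with probability $\gamma$. Assume that*

$$r\le2^{-33}\,\frac{\rho\,n_{(2)}}{\mu\log n_{(1)}}\qquad\text{and}\qquad\gamma\le2^{-15}.\tag{5}$$

*Then, with probability at least $1-80n_{(1)}^{-10}$, the following holds for every $\mathbf S_0$ supported in $\Omega'$: the pair $(\mathbf L_0,\mathbf S_0)$ is the unique solution of (4) with $\lambda=1/\sqrt{\rho n_{(1)}}$.*

In [3, Theorem 2], the rank condition is printed as $r\le\rho_rn_{(2)}/(\mu\log^2n_{(1)})$. The dependence on $\rho$ is left inside the constant $\rho_r$, as step (b) of Appendix A.7 of that paper shows. Theorem 2 gives that statement for every $\rho$, with $\rho_r=2^{-33}\rho$. If $\rho_r$ is instead read as independent of $\rho$, Theorem 2 gives the statement whenever $\rho\ge2^{33}\rho_r/\log n_{(1)}$. Section 4 shows that this is, up to a numerical factor, the whole range in which that reading is true.

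### 3.1 | The plan of the proof

We compare $f$ at $(\mathbf L_0,\mathbf S_0)$ with $f$ at a feasible point $(\mathbf L_0+\mathbf H,\mathbf S)$. The $\ell_1$ term gains $\|\mathcal P_\Gamma\mathbf H\|_1$ and loses at most $\|\mathcal P_{\Omega'}\mathbf H\|_1$, so the task is to bound the difference from below for all $\mathbf H$ at once.

From now on, $n=n_{(1)}$ and $\nu=\mu r/n_{(2)}$. By (3),

$$\|\mathbf U^*e_i\|_2^2\le\nu,\qquad\|\mathbf V^*e_j\|_2^2\le\nu,\qquad\|\mathbf U\mathbf V^*\|_\infty\le\sqrt{\nu/n}.\tag{6}$$

Summing the first bound over $i$ gives $\nu n\ge r\ge1$.

### 3.2 | The sampling scheme

Let $x_{ij}$ be independent and uniform on $[0,1)$, and put

$$\Omega=\{(i,j):x_{ij}<\rho\},\qquad\Omega'=\{(i,j):x_{ij}<\gamma\rho\}.$$

Conditioning on $|\Omega|=m$ produces the model of Theorem 2. Since $m$ is the mode of the binomial variable $|\Omega|$, this event has probability at least $1/(n_1n_2+1)\ge1/(2n^2)$. It therefore suffices to bound the probability of failure by $40n^{-12}$ without conditioning.

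Set $d=\lceil160^2/\rho\rceil$ and $p=1/d$. By this choice and (5),

$$2^{-15}\rho\le p\le\rho/160^2,\qquad p\ge2^{18}\nu\log n.\tag{7}$$

In particular, $pn\ge2^{18}\log n$ and $d\le n$. Partition all positions, observed or not, into the classes

$$A_s=\{(i,j):(s-1)p\le x_{ij}<sp\},\qquad s=1,\dots,d.$$

Because $\gamma\rho\le p$ and $5p\le\rho$,

$$\Omega'\subseteq A_1,\qquad A_2\cup A_3\cup A_4\cup A_5\subseteq\Gamma.\tag{8}$$

Two classes will be compared by means of the next lemma.

**Lemma 1.** *Let $\xi_1,\dots,\xi_K$ be independent symmetric real random variables, each taking finitely many values. For every fixed set $\mathcal F\subseteq\mathbb R^K\times\mathbb R$,*

$$\operatorname{Prob}\Big(\exists(h,b)\in\mathcal F:\sum_l\xi_l|h_l|>b\Big)\le\operatorname{Prob}\Big(\exists(h,b)\in\mathcal F:\sum_l\xi_lh_l>b\Big).$$

This is a version, for probabilities, of the contraction principle [12] for the absolute value. For fair signs, it also follows from Pajor's form of the Sauer–Shelah lemma [16]. A direct proof is in Appendix A.1.

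### 3.3 | Growth of the $\ell_1$-norm and the nuclear norm

Define

$$\mathcal P_{\mathbb T^\perp}\mathbf H=(\mathbf I-\mathbf U\mathbf U^*)\mathbf H(\mathbf I-\mathbf V\mathbf V^*),\qquad\mathcal P_{\mathbb T}\mathbf H=\mathbf H-\mathcal P_{\mathbb T^\perp}\mathbf H.$$

These real-linear maps are idempotent and self-adjoint, so they are complementary orthogonal projections. The following is the usual subgradient estimate [1, 2], proved in Appendix A.2.

**Lemma 2.** *If $(\mathbf L_0+\mathbf H,\mathbf S)$ is feasible for (4), then*

$$f(\mathbf L_0+\mathbf H,\mathbf S)-f(\mathbf L_0,\mathbf S_0)\ge\|\mathcal P_{\mathbb T^\perp}\mathbf H\|_*-\sqrt{\nu/n}\,\|\mathbf H\|_1+\lambda\big(\|\mathcal P_\Gamma\mathbf H\|_1-\|\mathcal P_{\Omega'}\mathbf H\|_1\big).$$

### 3.4 | A sparse sign matrix and its projection

Let $R\in\mathbb R^{n_1\times n_2}$ have independent entries with

$$\operatorname{Prob}(R_{ij}=1)=\operatorname{Prob}(R_{ij}=-1)=p,\qquad\operatorname{Prob}(R_{ij}=0)=1-2p.\tag{9}$$

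**Lemma 3.** *For each $\vartheta$, we have $\operatorname{Prob}\big(\|\mathcal P_{\mathbb T}(R\vartheta)\|_\infty>p/16\big)\le8n^2\exp(-2^{-14}p/\nu)$.*

**Lemma 4.** *If $pn\ge1$, then $\operatorname{Prob}\big(\|R\|>20\sqrt{pn}\big)\le2ne^{-pn}$.*

Lemma 3 is a scalar Chernoff bound. Lemma 4 is a standard fact about matrices with independent entries [17, 18] and does not involve $\mathbf L_0$. They are proved in Appendices A.3 and A.4.

### 3.5 | The key steps

*Proof of Theorem 2.* Define the nonrandom function

$$N(\mathbf H)=\frac p{16}\|\mathbf H\|_1+20\sqrt{pn}\,\|\mathcal P_{\mathbb T^\perp}\mathbf H\|_*.$$

The first step is to show that the classes are balanced. Fix $s\ne t$ and $\vartheta$. Let $R$ equal $1$ on $A_s$, $-1$ on $A_t$, and $0$ elsewhere, so that $R$ has the distribution (9). By (2) and Lemmas 3 and 4,

$$\sum_{i,j}R_{ij}H^\vartheta_{ij}=\langle\mathcal P_{\mathbb T}(R\vartheta),\mathbf H\rangle+\langle R\vartheta,\mathcal P_{\mathbb T^\perp}\mathbf H\rangle\le N(\mathbf H)\quad\text{for all }\mathbf H,\tag{10}$$

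except on an event whose probability, by (7), is at most $8n^{-14}+2ne^{-pn}\le10n^{-14}$. Apply Lemma 1 to $\mathcal F=\{(H^\vartheta,N(\mathbf H)):\mathbf H\in\mathbb Q^{n_1\times n_2}\}$. It shows that

$$\sum_{(i,j)\in A_s}|H^\vartheta_{ij}|-\sum_{(i,j)\in A_t}|H^\vartheta_{ij}|\le N(\mathbf H)\quad\text{for all }\mathbf H,\tag{11}$$

again except with probability $10n^{-14}$. There are at most $4d^2\le4n^2$ triples $(s,t,\vartheta)$, so (11) holds for all of them with probability at least $1-40n^{-12}$. We work on this event, which does not depend on the values of $\mathbf S_0$.

The second step is to compare the clean and corrupted entries. Given $\mathbf H$, put

$$a_s=\sum_{(i,j)\in A_s}\sum_\vartheta|H^\vartheta_{ij}|,\qquad a=\max_sa_s.$$

The $d$ classes cover all positions, so (1) gives the first bound below. Summing (11) over $\vartheta$ gives the second:

$$a\ge p\|\mathbf H\|_1,\qquad a_t\ge a-4N(\mathbf H)\quad\text{for every }t.\tag{12}$$

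By (1), (8), and (12),

$$\begin{aligned}\|\mathcal P_\Gamma\mathbf H\|_1-\|\mathcal P_{\Omega'}\mathbf H\|_1&\ge\tfrac12(a_2+a_3+a_4+a_5)-a_1\ \ge\ a-8N(\mathbf H)\\&\ge\frac p2\|\mathbf H\|_1-160\sqrt{pn}\,\|\mathcal P_{\mathbb T^\perp}\mathbf H\|_*.\end{aligned}\tag{13}$$

The last step is to insert (13) into Lemma 2. With $\lambda=1/\sqrt{\rho n}$, every feasible point satisfies

$$f(\mathbf L_0+\mathbf H,\mathbf S)-f(\mathbf L_0,\mathbf S_0)\ge\Big(1-160\sqrt{p/\rho}\Big)\|\mathcal P_{\mathbb T^\perp}\mathbf H\|_*+\lambda\Big(\frac p2-\sqrt{\rho\nu}\Big)\|\mathbf H\|_1.$$

The first coefficient is nonnegative by (7). The second is positive, since the product of the two lower bounds in (7) gives $p^2\ge8\rho\nu\log n>4\rho\nu$. Hence the objective increases strictly when $\mathbf H\ne0$. When $\mathbf H=0$, feasibility means $\mathcal P_\Omega\mathbf S=\mathbf S_0$, and so $\|\mathbf S\|_1>\|\mathbf S_0\|_1$ unless $\mathbf S=\mathbf S_0$. The conditioning in Section 3.2 completes the proof. □

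## 4 | AN EXAMPLE

The missed-row argument of Candès and Tao [19] shows that the factor $\rho/\log n$ in (5) is needed, even when $\gamma=0$. Let $\mathbf L_0$ be the $n\times n$ matrix with ones in its first $\ell$ columns and zeros elsewhere. It satisfies (3) with $r=1$ and $\mu=n/\ell$. If $\Omega$ misses all the ones in some row, then setting this row to zero preserves feasibility and lowers the nuclear norm from $\sqrt{n\ell}$ to $\sqrt{(n-1)\ell}$. Recovery then fails.

Suppose that

$$\rho\le\min\Big\{\frac12,\ \frac{\mu r\log n}{4n}\Big\}.$$

Under independent sampling, the rows are missed independently, each with probability $(1-\rho)^\ell\ge e^{-2\rho\ell}\ge n^{-1/2}$. After conditioning on $|\Omega|=m$, recovery therefore has probability at most $2n^2e^{-\sqrt n}$.

In particular, fix $\rho_r>0$ and take $\ell=\lceil\rho_r^{-1}\log^2n\rceil$ with $n$ large. Then $r\le\rho_rn/(\mu\log^2n)$, but recovery fails with high probability whenever $\rho\le\rho_r/(8\log n)$. This justifies the comment after Theorem 2.

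## 5 | CONCLUSION

We have derived exact recovery for robust quaternion matrix completion from the balance of a random partition of the entries. Lemma 1 reduces this balance to two norm estimates for a sparse sign matrix. Quaternions enter only through Section 2, so the proof also applies to real and complex matrices. The admissible corruption rate in (5) is far below the rates seen in the experiments of [3], and it would be interesting to determine its best value when the errors are chosen adversarially.

## APPENDIX

### A.1 | Proof of Lemma 1

We remove the absolute values one at a time. For $0\le l\le K$, let $B_l$ be the event that some $(h,b)\in\mathcal F$ satisfies

$$\sum_{i\le l}\xi_ih_i+\sum_{i>l}\xi_i|h_i|>b.$$

It suffices to show that $\operatorname{Prob}(B_{l-1})\le\operatorname{Prob}(B_l)$. Condition on all $\xi_i$ with $i\ne l$ and on $|\xi_l|$, so that $\xi_l=\varepsilon|\xi_l|$ with a fair sign $\varepsilon$.

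If $B_{l-1}$ occurs for $\varepsilon=-1$, the same pair $(h,b)$ shows that $B_l$ occurs for both signs, because $\pm h_l\ge-|h_l|$. If $B_{l-1}$ occurs only for $\varepsilon=1$, then $B_l$ occurs for at least one sign, namely one with $\varepsilon h_l=|h_l|$. Thus $B_l$ always occurs for at least as many signs as $B_{l-1}$. □

### A.2 | Proof of Lemma 2

Take the SVD $\mathcal P_{\mathbb T^\perp}\mathbf H=\mathbf U_1\Sigma_1\mathbf V_1^*$, with empty factors if this matrix is zero. Then $\mathbf U^*\mathbf U_1=0$ and $\mathbf V^*\mathbf V_1=0$. Hence $\mathbf W=\mathbf U\mathbf V^*+\mathbf U_1\mathbf V_1^*$ satisfies $\|\mathbf W\|=1$ and $\langle\mathbf W,\mathbf L_0\rangle=\|\mathbf L_0\|_*$. Also,

$$\langle\mathbf U_1\mathbf V_1^*,\mathbf H\rangle=\langle\mathbf U_1\mathbf V_1^*,\mathcal P_{\mathbb T^\perp}\mathbf H\rangle=\|\mathcal P_{\mathbb T^\perp}\mathbf H\|_*.$$

By (2) and (6),

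$$\|\mathbf L_0+\mathbf H\|_*\ge\langle\mathbf W,\mathbf L_0+\mathbf H\rangle\ge\|\mathbf L_0\|_*+\|\mathcal P_{\mathbb T^\perp}\mathbf H\|_*-\sqrt{\nu/n}\,\|\mathbf H\|_1.$$

Feasibility gives $\mathcal P_\Omega\mathbf S=\mathbf S_0-\mathcal P_\Omega\mathbf H$, and therefore

$$\|\mathbf S\|_1\ge\|\mathbf S_0-\mathcal P_{\Omega'}\mathbf H\|_1+\|\mathcal P_\Gamma\mathbf H\|_1\ge\|\mathbf S_0\|_1-\|\mathcal P_{\Omega'}\mathbf H\|_1+\|\mathcal P_\Gamma\mathbf H\|_1.$$

Multiply this inequality by $\lambda$ and add it to the previous one. □

### A.3 | Proof of Lemma 3

For every element $\mathbf E$ of the basis $\{e_ie_j^*\vartheta'\}$, (6) gives

$$\|\mathcal P_{\mathbb T}\mathbf E\|_F^2=\langle\mathbf E,\mathcal P_{\mathbb T}\mathbf E\rangle=\|\mathbf U^*\mathbf E\|_F^2+\|\mathbf E\mathbf V\|_F^2-\|\mathbf U^*\mathbf E\mathbf V\|_F^2\le2\nu.$$

The coordinate of $\mathcal P_{\mathbb T}(R\vartheta)$ along $\mathbf E$ is $Z=\sum_{i,j}w_{ij}R_{ij}$, where

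$$w_{ij}=\langle\mathcal P_{\mathbb T}\mathbf E,e_ie_j^*\vartheta\rangle=\langle\mathcal P_{\mathbb T}\mathbf E,\mathcal P_{\mathbb T}(e_ie_j^*\vartheta)\rangle.$$

The first expression gives $\sum w_{ij}^2\le2\nu$, and the second gives $|w_{ij}|\le2\nu$. Let $\tau=1/(256\nu)$. Since $\cosh y-1\le y^2$ for $|y|\le1$,

$$\mathbb E\,e^{\tau Z}=\prod_{i,j}\big(1+2p(\cosh(\tau w_{ij})-1)\big)\le\exp(4p\nu\tau^2).$$

By symmetry and Markov's inequality,

$$\operatorname{Prob}(|Z|>p/32)\le2\exp(4p\nu\tau^2-\tau p/32)=2\exp(-2^{-14}p/\nu).$$

There are at most $4n^2$ coordinates. If none exceeds $p/32$ in absolute value, then every entry has modulus at most $p/16$. □

### A.4 | Proof of Lemma 4

We follow the comparison argument of Bandeira and van Handel [18, Section 2]. Let $q=\lceil2pn\rceil\le4pn$, and let $G$ be a $2q\times2q$ matrix of independent fair signs.

Expand $\mathbb E\operatorname{Tr}(RR^T)^q$ and $\mathbb E\operatorname{Tr}(GG^T)^q$ as sums over closed walks of length $2q$ that alternate between rows and columns. Only walks that use each edge an even number of times contribute. Group these walks by shape, that is, up to relabeling of rows and of columns. A shape with $v$ vertices has at least $v-1$ distinct edges, so it contributes at most $n^v(2p)^{v-1}\le nq^{v-1}$ for $R$. It has at most $q$ vertices on each side, so it contributes at least $q^v$ for $G$. Consequently,

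$$\mathbb E\|R\|^{2q}\le\mathbb E\operatorname{Tr}(RR^T)^q\le\frac nq\,\mathbb E\operatorname{Tr}(GG^T)^q\le2n\,\mathbb E\|G\|^{2q}.$$

Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^{2q}$, independent of $G$. Let $M=(2q-1)!!\ge(q/e)^q$ be the $2q$th moment of a standard Gaussian variable. Then

$$\mathbb E_{g,h}(g^TGh)^{2q}=M\,\mathbb E_h\|Gh\|_2^{2q}\ge M^2\|G\|^{2q},\qquad\mathbb E_G(g^TGh)^{2q}\le M\|g\|_2^{2q}\|h\|_2^{2q}.$$

The first inequality follows by projecting $Gh$ onto a leading left singular vector of $G$. The second follows by expanding the power, since the even moments of a sign are at most those of a standard Gaussian variable. The arithmetic–geometric mean inequality gives $\mathbb E\|g\|_2^{2q}=\prod_{l=0}^{q-1}(2q+2l)\le(3q)^q$. Taking expectations above, we obtain

$$\mathbb E\|G\|^{2q}\le(3q)^{2q}/M\le(9eq)^q\le(25q)^q.$$

Markov's inequality now gives $\operatorname{Prob}(\|R\|>10\sqrt q)\le2n4^{-q}\le2ne^{-pn}$, and $10\sqrt q\le20\sqrt{pn}$. □
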